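# Maximum likelihood in misspecified hidden Markov models with many states: a sharp memory threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(Y_k)_{k\in\mathbb Z}$ be a square integrable stationary ergodic signal observed in Gaussian white noise of arbitrarily small positive variance. We fit by maximum likelihood a hidden Markov model with a growing number of states. Its emission densities lie in a prescribed smooth family, which need not be correct. Let $I_n$ be the mutual information between $n$ consecutive observations and all the others. If $I_n=o(\sqrt{n\ln\ln n})$, we prove that the smoothed score of the fitted model converges, in a time-averaged weak sense, to a limit shared by all asymptotically optimal fits. For Gaussian emissions of fixed variance, this is a statement about the posterior mean of the hidden signal. The order is sharp: we construct multivariate data with $I_n=O(\sqrt{n\ln\ln n})$ for which two asymptotically optimal sequences of Gaussian hidden Markov models reconstruct different signals.

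## 1. Introduction

When a model is wrong, the maximum likelihood estimator (MLE) is expected to approach the parameters that are closest to the truth in relative entropy. For hidden Markov models (HMMs), this was established by Mevel and Finesso [18] for finite state spaces. Douc and Moulines [6] obtained it for general state spaces and stationary ergodic observations. These results concern a fixed compact family, and they locate the MLE near a *set* of pseudo-true parameters.

In applications, an HMM is usually fitted in order to reconstruct the hidden signal, and a poor fit is commonly treated by adding states. Additional states can imitate any hidden dynamics, but they cannot correct the emission family. The model therefore remains misspecified, and many different hidden dynamics achieve nearly the same likelihood. The reconstruction is meaningful only if they agree. This paper determines when they do.

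For independent observations the question is settled by convexity. Mixture densities form a convex set, so the best approximating density is unique [13, 16, 20]. This argument fails for processes, because averaging two likelihoods does not improve on the better of their exponential rates.

We show that the answer depends on the memory of the data, measured by

$$I_n= I\big(Y_0^{n-1};\,(Y_k)_{k\notin\{0,\dots,n-1\}}\big).$$

Assume that the emission densities are smooth and that the data contain some Gaussian white noise. If $I_n=o(\sqrt{n\ln\ln n})$, all asymptotically optimal fits have the same limiting smoother, in the weak sense of Theorem 2. This includes the unconstrained MLE with $s_n\to\infty$ states, where $s_n^2\ln n=o(n)$. No Doeblin or forgetting condition is imposed on the fitted chains, and the data may have long memory. If $o$ is replaced by $O$, the conclusion can fail (Theorem 3).

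For Gaussian emissions with free means, the same assumptions have two further consequences. All deterministic asymptotically optimal models have the same limiting denoising risk, and the quadratic rate-distortion function of the data is strictly convex wherever it is positive.

Section 2 describes the problem and earlier work. Section 3 states the results, and Section 4 applies them. Sections 5 and 6 contain the proofs.

### Notation

The shift is $T$, and $P$ is the law of $Y=(Y_k)_{k\in\mathbb Z}$. We write $y_m^n=(y_m,\dots,y_n)$ and $y_B=(y_k)_{k\in B}$, and $P_B$ is the law of $Y_B$. Relative entropy and mutual information are $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$. Gradients are taken with respect to the observation. The constants $c,C>0$ may change from line to line.

## 2. Problem statement

The observations take values in $\mathbb R^d$. Let $\mathsf X$ be a nonempty closed subset of a Euclidean space, and let $g(x,\cdot)$, $x\in\mathsf X$, be positive, uniformly bounded emission densities. A constant factor plays no role, so we normalize $g\le1$ and put

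$$\rho=-\ln g\ge0,\qquad \rho(x_B,y_B)=\sum_{k\in B}\rho(x_k,y_k).$$

A *prior* is a probability measure $\nu$ on $\mathsf X^n$. Its likelihood is

$$p_\nu(y_0^{n-1})=\int e^{-\rho(x_0^{n-1},\,y_0^{n-1})}\,\nu(\mathrm dx_0^{n-1}).$$

An element $\theta$ of $\Theta_s$ consists of an initial law and a transition matrix for a chain $(V_k)$ on $\{1,\dots,s\}$, together with labels $e(1),\dots,e(s)\in\mathsf X$. Its prior is the law of $(e(V_k))_{0\le k<n}$. By an MLE we mean a measurable $\hat\theta_n\in\Theta_{s_n}$ whose log-likelihood is within $1$ of the supremum over $\Theta_{s_n}$.

The best expected log-likelihood is

$$L_n=\sup_\nu\mathbb E\ln p_\nu(Y_0^{n-1}).$$

Product priors show that $L_n$ is superadditive. Hence $\ell^\star=\lim L_n/n=\sup L_n/n$ exists.

Our object of study is the *smoothed score*

$$S_{n,k}=-\mathbb E_\nu\big[\nabla\rho(X_k,Y_k)\mid Y_0^{n-1}\big],$$

where the expectation is under the posterior of the fitted prior $\nu$. If $\rho(x,y)=|y-x|^2/2\sigma^2$, then $\hat X_{n,k}=Y_k+\sigma^2S_{n,k}$ is the posterior mean of $X_k$, computed in practice by the forward–backward algorithm.

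HMMs of growing order have been studied mainly with a correct emission model. Moon and Weissman [19] obtain universal filters for finite alphabets and a known channel. Gassiat, Le Corff and Lehéricy [9] prove consistency for nonparametric translation HMMs. De Castro, Gassiat and Le Corff [4] estimate smoothing distributions in well-specified nonparametric models. Under misspecification, Lehéricy [15] proves oracle inequalities for the relative entropy rate. These control the value of the criterion, but do not identify the fitted signal when the optimal value is nonzero.

The value $\ell^\star$ is a rate-distortion Lagrangian. The relation between mixture likelihoods and lossy coding is well known [11, 14], as is the description of the rate-distortion function by stationary processes [10]. Related variational limits for estimators appear in [17]. Proposition 1 adapts these ideas to HMMs. Weissman and Ordentlich [21] show that the statistics of good codes converge when the variational problem has a unique solution. For dependent data, uniqueness is the difficulty.

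Our approach is inspired by the argument of Imry and Ma [12] for random field models, made rigorous by Aizenman and Wehr [1]. If two optimal models had different scores, noise would favour one of them by about $\sqrt n$ on a block of length $n$. Changing models on that block costs about $I_n$. Here there is no prescribed interaction, so the cost must be derived from optimality itself (Lemma 6). Perturbing the data on many scales then gives the iterated logarithm.

The counterexample uses a Peierls argument in which the data are flipped together with the hidden states. We take this device from Ding and Zhuang [5]; see also [8]. Long-range order in one-dimensional random field models was proved in [3].

## 3. Assumptions and main results

**(A1)** The functions $\rho$ and $\nabla\rho$ are jointly continuous, and $\nabla\rho(x,\cdot)$ is Lipschitz uniformly in $x$. The sets $\{x:\rho(x,0)\le a\}$ are compact.

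**(A2)** $Y_k=Z_k+\tau\xi_k$, where $\tau>0$, $(Z_k)$ is stationary ergodic with $\mathbb E|Z_0|^2<\infty$, and the $\xi_k$ are i.i.d. standard Gaussian vectors independent of $Z$.

**(A3)** $I_n=o(\sqrt{n\ln\ln n})$.

**Remark 1.** Assumption (A1) holds for Gaussian, Student and logistic location families. It also holds for univariate Gaussian densities indexed by their mean and variance, with the variance bounded below. No relation between $g$ and $\tau$ is assumed.

**Remark 2.** Some noise is necessary. If $Y\equiv0$, $\mathsf X=\{-1,1\}$ and $\rho=(y-x)^2/2$, then $I_n=0$, but every prior is optimal.

**Definition 1.** A sequence of priors $\nu_n$ on $\mathsf X^n$ is an *asymptotically optimal fit* if

$$\liminf_{n\to\infty}n^{-1}\,\mathbb E\ln p_{\nu_n}(Y_0^{n-1})\ge\ell^\star$$

and one of the following holds:

- the $\nu_n$ are deterministic;
- $\nu_n$ is the prior of an estimator $\theta_n(Y_0^{n-1})\in\Theta_{s_n}$, where $s_n^2\ln n=o(n)$.

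**Definition 2.** A *joining* is a stationary law $\lambda$ of a process $(X_k,Y_k)_{k\in\mathbb Z}$ in $\mathsf X\times\mathbb R^d$ whose $Y$-marginal is $P$. Its cost is

$$j(\lambda)=\mathbb E_\lambda\rho(X_0,Y_0)+\lim_{n\to\infty}n^{-1}I_\lambda(X_0^{n-1};Y_0^{n-1}).$$

A joining is *optimal* if it minimizes $j$.

**Proposition 1.** *Assume* (A1) *and* (A2).

(i) *The limit defining $j$ exists, optimal joinings exist, and $\min j=-\ell^\star$.*

(ii) *If $s_n\to\infty$ and $s_n^2\ln n=o(n)$, the MLE is an asymptotically optimal fit.*

**Theorem 2.** *Assume* (A1)–(A3). *There is a function $S^\star\in L^2(P;\mathbb R^d)$ with the following properties.*

(i) *Every optimal joining $\lambda$ satisfies $-\mathbb E_\lambda[\nabla\rho(X_0,Y_0)\mid Y]=S^\star(Y)$ a.s.*

(ii) *For every asymptotically optimal fit and every $\varphi\in L^2(P;\mathbb R^d)$,*

$$\frac1n\sum_{k=0}^{n-1}\big\langle S_{n,k},\varphi(T^kY)\big\rangle\longrightarrow\mathbb E\big\langle S^\star(Y),\varphi(Y)\big\rangle\quad\text{in }L^1 .$$

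**Theorem 3.** *There exist a dimension $d$, a finite set $\mathsf X\subset\mathbb R^d$ and a process satisfying* (A2) *with*

$$I_n=O(\sqrt{n\ln\ln n})$$

*such that both conclusions of Theorem 2 fail for $\rho(x,y)=|y-x|^2/2$. More precisely, there is a linear map $\varphi:\mathbb R^d\to\mathbb R^d$ with the following property. For any $s_n\to\infty$, there are deterministic asymptotically optimal fits $\theta_n^\pm\in\Theta_{s_n}$ whose posterior means satisfy*

$$\limsup_n\frac1n\sum_{k<n}\mathbb E\langle\hat X^-_{n,k},\varphi(Y_k)\rangle<0<\liminf_n\frac1n\sum_{k<n}\mathbb E\langle\hat X^+_{n,k},\varphi(Y_k)\rangle .$$

**Remark 3.** Theorem 2 identifies the correlation of the fitted smoother with every square integrable feature of the data. It does not assert mean-square convergence, nor uniqueness of the whole optimal joining. Corollary 4 gives an exact criterion for mean-square convergence of deterministic Gaussian fits.

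## 4. Applications

### 4.1. Gaussian emissions with free means

Let $\mathsf X=\mathbb R^d$ and $\rho(x,y)=|y-x|^2/2\sigma^2$. Put $x^\star=x^\star(Y)=Y_0+\sigma^2S^\star(Y)$.

**Corollary 4.** *Assume* (A2) *and* (A3).

(i) *Every optimal joining satisfies $\mathbb E_\lambda[X_0X_l^{\top}]=\mathbb E[Y_0\,x^\star(T^lY)^\top]$ for all $l\in\mathbb Z$.*

(ii) *For a deterministic asymptotically optimal fit, the quantities*

$$\frac1n\sum_{k<n}\mathbb E|\hat X_{n,k}-Z_k|^2\qquad\text{and}\qquad\frac1n\sum_{k<n}\mathbb E|\hat X_{n,k}-x^\star(T^kY)|^2$$

*have limits that do not depend on the fit. The second limit is*

$$\mathbb E\langle x^\star,\,Y_0-x^\star-\sigma^2\xi_0/\tau\rangle.\tag{1}$$

(iii) *The quadratic rate-distortion function $R$ of $Y$ is strictly convex on the interval where it is positive and finite.*

*Proof.* (i) Replacing $X_k$ by $X_k+AX_{k+l}$, for a matrix $A$, does not increase the information rate. Optimality at $A=0$ gives $\mathbb E_\lambda[(Y_0-X_0)X_l^\top]=0$. Now apply Theorem 2(i). In particular, all optimal joinings have the same distortion $\mathbb E_\lambda|Y_0-X_0|^2$.

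(ii) Draw $X_0^{n-1}$ from the posterior. By (i), Theorem 2(ii) and the convergence of the mean of $\rho$ in Lemma 5 below,

$$n^{-1}\textstyle\sum_k\mathbb E|X_k|^2\to\mathbb E\langle x^\star,Y_0\rangle.$$

The Jacobian of $\hat X_{n,k}$ with respect to $y_k$ is $\sigma^{-2}$ times the posterior covariance of $X_k$. Gaussian integration by parts therefore gives

$$\mathbb E|X_k|^2-\mathbb E|\hat X_{n,k}|^2=(\sigma^2/\tau)\,\mathbb E\langle\hat X_{n,k},\xi_k\rangle .$$

Theorem 2(ii) with $\varphi=\mathbb E[\xi_0\mid Y]$ yields

$$n^{-1}\textstyle\sum_k\mathbb E|\hat X_{n,k}|^2\to\mathbb E\langle x^\star,Y_0-\sigma^2\xi_0/\tau\rangle.$$

Expand the two squares and use $\varphi=\mathbb E[Z_0\mid Y]$ and $\varphi=x^\star$.

(iii) Suppose that $R$ is affine with negative slope on $[D_1,D_2]$, and choose $\sigma$ so that this slope is $-1/2\sigma^2$. By (4) below, $R(D_i)+D_i/2\sigma^2=-\ell^\star$. Apply Lemma 5 to couplings that asymptotically attain $R(D_i)$. We obtain optimal joinings with distortions $D_1$ and $D_2$, so $D_1=D_2$ by (i). ∎

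For example, let $Y$ be a centred scalar Gaussian process satisfying (A3), with spectral density $f\ge\tau^2$ relative to $\mathrm d\omega/2\pi$. Reverse water-filling [2, Chapter 4] provides an optimal joining. Under it, $X$ and $Y-X$ are independent Gaussian processes with spectral densities $(f-\sigma^2)_+$ and $\min(f,\sigma^2)$. Thus $x^\star$ is the linear filter with transfer function

$$G=(1-\sigma^2/f)_+ .$$

Expression (1) equals $\int G\,(f-Gf-\sigma^2)\,\mathrm d\omega/2\pi=0$. The nonlinear smoothers of all deterministic asymptotically optimal HMMs therefore converge in mean square to this linear filter.

### 4.2. Finitely many regimes

Let $\mathsf X$ be a finite, affinely independent subset of $\mathbb R^d$, with the same Gaussian emissions. The many states of the fitted chain now serve to model the dynamics of a few regimes. The posterior probability of each regime is an affine function of $\hat X_{n,k}$. Under (A2) and (A3), these probabilities converge in the sense of Theorem 2(ii). In particular, the estimated proportion of time spent in each regime converges in $L^1$ to a constant that does not depend on the fit.

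### 4.3. Observations with long memory

Suppose that the data are the output of a memoryless channel driven by a stationary process $H$. By data processing, $I_n$ is at most the corresponding quantity for $H$. If $H$ is Markov, this gives $I_n\le2I(H_0;H_1)$.

Now let $H$ be a Gaussian ARFIMA$(0,\delta,0)$ process with $|\delta|<1/2$, unit innovation variance and spectral density $f$. Writing $\mathcal T_n(f)$ for its Toeplitz covariance matrix, we obtain

$$I_n\le\tfrac12\ln\det \mathcal T_n(f)+\tfrac12\ln\det \mathcal T_n(1/f).$$

The function $1/f$ is the spectral density for the parameter $-\delta$. The partial autocorrelations are $\pm\delta/(l\mp\delta)$, so the Durbin–Levinson recursion gives $I_n=O(\ln n)$.

Theorem 2 therefore applies to $Y_k=H_k+\tau\xi_k$. It also applies to the long-memory stochastic volatility process $Y_k=(\tau^2+e^{H_k})^{1/2}\varepsilon_k$, where the $\varepsilon_k$ are i.i.d. standard Gaussian and independent of $H$.

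## 5. Proofs of Proposition 1 and Theorem 2

Since $\rho\ge0$ and its gradient is Lipschitz,

$$|\nabla\rho|^2\le C\rho,\qquad\rho(x,y')\le2\rho(x,y)+C|y-y'|^2.\tag{2}$$

In particular, $0\ge\ln p_\nu(y)\ge-C_\nu(1+|y|^2)$ for every prior $\nu$. Fix a point $x_\circ\in\mathsf X$.

### 5.1. From likelihoods to joinings

For random vectors $X_B,Y_B$, put

$$J(X_B,Y_B)=\mathbb E\rho(X_B,Y_B)+I(X_B;Y_B).$$

The Gibbs variational formula states that

$$-\ln p_\nu(y)\le\int\rho(x,y)\,\mu(\mathrm dx)+D(\mu\|\nu)\tag{3}$$

for every probability measure $\mu$, with equality when $\mu$ is the posterior. Consequently, whatever the law of $Y_B$,

$$\begin{aligned}J(X_B,Y_B)&\ge-\mathbb E\ln p_\nu(Y_B)&&\text{if $\nu$ is the law of $X_B$},\\ J(X_B,Y_B)&\le-\mathbb E\ln p_\nu(Y_B)&&\text{if $X_B$ is drawn from the posterior of $\nu$.}\end{aligned}\tag{4}$$

When $Y$ has law $P$, the infimum of $J(X_0^{n-1},Y_0^{n-1})$ over all couplings is therefore $-L_n\ge-n\ell^\star$.

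Let $\pi$ be the law of $Y_0$, and set

$$a(X_B,Y_B)=D\big(\mathrm{Law}(X_B,Y_B)\,\big\|\,\mathrm{Law}(X_B)\otimes\pi^{\otimes B}\big)=I(X_B;Y_B)+D(P_B\|\pi^{\otimes B}).$$

By standard properties of relative entropy, $a$ is nonnegative and superadditive over disjoint sets $B$. As a function of the joint law, it is convex and weakly lower semicontinuous. For a mixture of two laws, it differs from the corresponding average by at most $\ln2$.

Under (A2), $I_n\le I(Y_0^{n-1};Z_0^{n-1})\le Cn$. Hence $\kappa=I(Y_0;Y_{-\infty}^{-1})$ is finite. The chain rule gives

$$n\kappa-D(P_{[0,n)}\|\pi^{\otimes n})=\sum_{k<n}\big\{\kappa-I(Y_k;Y_0^{k-1})\big\}=I(Y_0^{n-1};Y_{-\infty}^{-1}),$$

and this quantity is both $o(n)$ and at most $I_n$. It follows that every joining satisfies

$$j(\lambda)=\mathbb E_\lambda\rho(X_0,Y_0)+\sup_m m^{-1}a(X_0^{m-1},Y_0^{m-1})-\kappa.\tag{5}$$

Thus $j$ is well defined and affine, $j\ge-\ell^\star$, and

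$$J_\lambda(X_0^{n-1},Y_0^{n-1})\le nj(\lambda)+I_n.\tag{6}$$

Let $[x]_n$ be the point nearest to $x$ among the first $n$ terms of a fixed dense sequence in $\mathsf X$. Then $[x]_n\to x$ uniformly on compact sets. We apply this map to vectors coordinatewise.

**Lemma 5.** *Assume* (A1) *and* (A2). *For each $n$, let $X_0^{n-1}$ be coupled with $Y$, and suppose that*

$$\mathbb E\rho(X_0^{n-1},Y_0^{n-1})+I([X_0^{n-1}]_n;Y_0^{n-1})\le-n\ell^\star+o(n).\tag{7}$$

*Extend $X$ by $x_\circ$, and put $\bar\lambda_n=n^{-1}\sum_{k<n}\mathrm{Law}(T^k(X,Y))$.*

*Then $(\bar\lambda_n)$ is tight and its limit points are optimal joinings. Along a convergent subsequence, the mean of $\rho(X_0,Y_0)$ converges to its mean under the limit. Tightness and optimality persist if the laws are conditioned on events whose probabilities are bounded away from zero.*

*Proof.* By (7) and (2), the mean of $\rho(X_0,0)$ under $\bar\lambda_n$ is bounded. This gives tightness. Any subsequential limit $\lambda$ is a joining, and quantizing $X$ does not change the limit.

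Fix $m$. Apply superadditivity to each of the $m$ shifted partitions into blocks of length $m$, and average. Convexity and lower semicontinuity then give, along the subsequence,

$$\liminf n^{-1}a([X_0^{n-1}]_n,Y_0^{n-1})\ge m^{-1}a_\lambda(X_0^{m-1},Y_0^{m-1}).$$

The mean of $\rho$ is also lower semicontinuous. By (5) and (7), $j(\lambda)\le-\ell^\star$. Equality must hold, so $\lambda$ is optimal and the mean of $\rho$ converges.

For conditioned laws, pass to a further subsequence on which the probabilities of the events tend to $\alpha>0$ and the conditioned averages converge to $\lambda_1$. Then $\lambda=\alpha\lambda_1+(1-\alpha)\lambda_2$ with $\lambda_1,\lambda_2$ stationary. If $\alpha=1$ there is nothing to prove. Otherwise both are joinings because $P$ is ergodic, and both are optimal because $j$ is affine. ∎

*Posterior samples from an asymptotically optimal fit satisfy* (7). For deterministic priors this follows from (4).

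For an estimator in $\Theta_s$, let $V$ be the state path drawn from the fitted posterior. Group the paths according to their initial state and transition counts. There are at most $sn^{s^2}$ groups, and every Markov law is constant on each group. Hence there is a fixed law $\bar Q$ such that every Markov law on paths is at most $sn^{s^2}\bar Q$. Bound $I(V;Y_0^{n-1})$ by the mean relative entropy of the posterior with respect to $\bar Q$. This gives

$$I(V;Y_0^{n-1})\le-\mathbb E\rho(X_0^{n-1},Y_0^{n-1})-\mathbb E\ln p_{\nu_n}(Y_0^{n-1})+\ln(sn^{s^2}).$$

The quantized labels carry at most $s\ln n$ additional nats. This proves (7).

*Proof of Proposition 1.* For (i), apply Lemma 5 to couplings whose cost is within $1$ of $-L_n$.

For (ii), fix $N$ and $\epsilon>0$. There is a finitely supported prior $\nu$ on $\mathsf X^N$ with $\mathbb E\ln p_\nu\ge L_N-\epsilon$. To obtain it, approximate a nearly optimal prior weakly by finitely supported ones, add a small fixed mass at the constant path $x_\circ$, and use Fatou's lemma.

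Independent repetitions of $\nu$ form an HMM with $N|\operatorname{supp}\nu|$ states. Since $g\le1$, its expected log-likelihood is at least $\lceil n/N\rceil(L_N-\epsilon)$. This model belongs to $\Theta_{s_n}$ for large $n$. Let $n\to\infty$, and then $N\to\infty$. ∎

### 5.2. Local optimality under a change of measure

The next lemma says that an optimal joining remains nearly optimal on a block, even when the data are drawn from a different law. For a finite interval $B$, put

$$\iota=\ln\frac{\mathrm dP}{\mathrm d(P_B\otimes P_{B^c})}\in L^1(P).$$

**Lemma 6.** *Assume* (A1) *and* (A2). *Let $\lambda$ be an optimal joining and $\nu$ a prior on $\mathsf X^B$. Let $P'=rP$ be a probability measure with $D(P'\|P)<\infty$, under which $\iota$ and $\ln p_\nu(Y_B)$ are integrable. Use primes for quantities computed under $r(y)\lambda(\mathrm dx,\mathrm dy)$. Then*

$$J'(X_B,Y_B)+\mathbb E'\ln p_\nu(Y_B)\le\mathbb E'\iota+2D(P'\|P).\tag{8}$$

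*Proof.* First suppose that $r$ is bounded and depends only on $Y_W$, where $W\supset B$ is a finite interval. Tile $\{0,\dots,n-1\}$ by $m$ translates $W_i$ of $W$, and let $B_i\subset W_i$ be the corresponding translates of $B$. Let $(X,Y)$ have law $\lambda$, restricted to these $n$ sites.

Fix a small $\alpha>0$. Given $(X,Y)$, draw independent Bernoulli variables $U_i$ with means $\alpha r(Y_{W_i})$. Then $\mathbb P(U_i=1)=\alpha$, and conditioning on $U_i=1$ produces a translate of the primed law. Comparing with independent Bernoulli$(\alpha)$ variables gives

$$I(U;Y)\le m\{\alpha D(P'\|P)+O(\alpha^2)\}.\tag{9}$$

Let $O$ be the complement of the union of the selected blocks, that is, of the $B_i$ with $U_i=1$. Put

$$J_O=\mathbb E\rho(X_O,Y_O)+I(X_O;Y_O\mid U).$$

We construct a competitor $\tilde X$. Given $(U,Y)$, draw $\tilde X_O$ from the conditional law of $X_O$ given $(U,Y_O)$. On each selected block, draw $\tilde X_{B_i}$ independently from the posterior of $\nu$ given $Y_{B_i}$.

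We have $I(\tilde X;Y)\le I(U;Y)+I(\tilde X;Y\mid U)$. Bound the last term using the reference measure formed by $\mathrm{Law}(X_O\mid U)$ and one copy of $\nu$ for each selected block. The equality case of (3) yields

$$J(\tilde X,Y)\le J_O-m\alpha\,\mathbb E'\ln p_\nu(Y_B)+I(U;Y).\tag{10}$$

We next bound the cost of $X$ from below. Since $X$ and $U$ are conditionally independent given $Y$, we have $I(X;Y)\ge I(X;Y\mid U)$. Given $U=u$, reveal $Y_O$ and then the selected blocks one at a time. The chain rule gives

$$I(X;Y\mid u)\ge I(X_O;Y_O\mid u)+\sum_{i:u_i=1}\big\{I(X_{B_i};Y_{B_i}\mid u)-I(Y_{B_i^c};Y_{B_i}\mid u)\big\}.$$

Average the $i$th term over $U_{-i}=(U_l)_{l\ne i}$, conditionally on $U_i=1$. The result is

$$I(X_{B_i},U_{-i};Y_{B_i}\mid U_i=1)-I(Y_{B_i^c},U_{-i};Y_{B_i}\mid U_i=1).$$

Because $U_{-i}$ is a randomized function of $Y_{B_i^c}$, this is at least $I'(X_B;Y_B)-I'(Y_B;Y_{B^c})$. Therefore

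$$J(X,Y)\ge J_O+m\alpha\{J'(X_B,Y_B)-I'(Y_B;Y_{B^c})\}.\tag{11}$$

Optimality gives $J(X,Y)=-n\ell^\star+o(n)$, whereas $J(\tilde X,Y)\ge-n\ell^\star$. Combine (9)–(11), divide by $m\alpha$, and let $m\to\infty$ and then $\alpha\to0$. The left side of (8) is at most $I'(Y_B;Y_{B^c})+D(P'\|P)$. This proves (8), since

$$I'(Y_B;Y_{B^c})\le D(P'\|P_B\otimes P_{B^c})=D(P'\|P)+\mathbb E'\iota .$$

For an arbitrary bounded $r$, use the approximations $\mathbb E[r\mid Y_{-l}^l]$. For a general $r$, then use $(r\wedge l)/\mathbb E(r\wedge l)$. In both passages to the limit the joint laws converge in total variation, so $J'$ is lower semicontinuous. The other terms converge by dominated convergence. ∎

### 5.3. Perturbation of the observations on many scales

Fix an integer $b$ and a smooth, compactly supported vector field $v=(v_0,\dots,v_{b-1})$ on $(\mathbb R^d)^b$. For small $\epsilon>0$, the map $\psi_\epsilon=\mathrm{id}+\epsilon v$ is a diffeomorphism. Let $\gamma_z=N(z,\tau^2\mathrm{Id})$, and let $u_\epsilon(z,\cdot)$ be the density of $\gamma_z\circ\psi_\epsilon^{-1}$ with respect to $\gamma_z$. Then

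$$\sup_z\int(u_\epsilon(z,y)-1)^2\,\gamma_z(\mathrm dy)\le C_1\epsilon^2.\tag{12}$$

Indeed, $u_\epsilon=1$ outside a fixed ball. On this ball, the change of variables formula gives $|\ln u_\epsilon|\le C\epsilon(1+|z|)$. The ball has $\gamma_z$-measure at most $Ce^{-c|z|^2}$.

*Proof of Theorem 2(i).* Let $\lambda$ and $\tilde\lambda$ be optimal joinings, and set

$$F(X,Y)=\sum_{k<b}\big\langle\nabla\rho(X_k,Y_k),v_k(Y_0^{b-1})\big\rangle .$$

By (2), $F$ is square integrable under both. We show that $\mathbb E_\lambda F\le\mathbb E_{\tilde\lambda}F$.

**Step 1: one scale.** Let $N=mb$ and $B=\{0,\dots,N-1\}$. Let $\Psi$ apply $\psi_\epsilon$ to each of the $m$ consecutive subblocks of $B$, and let $P'$ be the law of $(\Psi Y_B,Y_{B^c})$. Its density is

$$r=\mathbb E\Big[\prod_{i<m}u_\epsilon\big(Z_{ib}^{ib+b-1},Y_{ib}^{ib+b-1}\big)\Bigm|Y\Big].\tag{13}$$

Given $Z$, the factors are independent with mean one. Thus (12) gives

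$$D:=D(P'\|P)\le\ln\mathbb Er^2\le C_1m\epsilon^2.$$

Since $\Psi$ is a bijection, $I'(Y_B;Y_{B^c})=I_N$. Hence

$$D(P'\|P_B\otimes P_{B^c})=I_N+D(P'_B\|P_B)\le I_N+D .$$

It follows that $\iota$ is $P'$-integrable and $\mathbb E'\iota\le I_N$. Lemma 6, applied to $\lambda$, now gives

$$J'(X_B,Y_B)+\mathbb E'\ln p_\nu(Y_B)\le I_N+2D\tag{14}$$

for every prior $\nu$. Taking the point mass at the constant path $x_\circ$ shows that $\mathbb E'\rho(X_B,Y_B)\le Cm$.

Under the primed law, $\Psi^{-1}Y_B$ has law $P_B$, so $J'(X_B,\Psi^{-1}Y_B)\ge-N\ell^\star$. Applying $\Psi^{-1}$ does not change the mutual information. Moreover, $y-\psi_\epsilon^{-1}(y)=\epsilon v(y)+O(\epsilon^2)$. Taylor's formula, (2) and the bound on $\mathbb E'\rho$ therefore yield

$$J'(X_B,Y_B)\ge-N\ell^\star+\epsilon\sum_{i<m}\mathbb E'[F\circ T^{ib}]-Cm\epsilon^2.\tag{15}$$

Now let $\nu$ be the law of $X_B$ under $\tilde\lambda$. By (4), (6) and Taylor's formula,

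$$\mathbb E'\ln p_\nu(Y_B)\ge-J_{\tilde\lambda}(X_B,\Psi Y_B)\ge N\ell^\star-I_N-\epsilon m\,\mathbb E_{\tilde\lambda}F-Cm\epsilon^2.\tag{16}$$

Put $A_m=m^{-1}\sum_{i<m}\mathbb E_\lambda[F\mid Y]\circ T^{ib}$. Combining (14)–(16) gives

$$\mathbb E[rA_m]\le\mathbb E_{\tilde\lambda}F+C\epsilon+\frac{2I_{mb}}{\epsilon m}.\tag{17}$$

**Step 2: averaging over scales.** Let $K$ be large, and put $t^2=(\ln K)/(2C_1)$. For $K<l\le2K$, take

$$m_l=4^l,\qquad\epsilon_l=t\,2^{-l},$$

and let $r_l$ be the corresponding density (13). By (A3), $I_{m_lb}=o(2^l\sqrt{\ln K})$ uniformly in this range. Also $\epsilon_lm_l=t\,2^l$. Thus (17) gives

$$\frac1K\sum_{l}\mathbb E[r_lA_{m_l}]\le\mathbb E_{\tilde\lambda}F+o(1).\tag{18}$$

We claim that $\bar r=K^{-1}\sum_lr_l$ tends to $1$ in $L^2(P)$. For $l\le l'$, consider the two products in (13) before conditioning on $Y$. By (12) and the Cauchy–Schwarz inequality, their inner product is at most

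$$(1+C_1\epsilon_l\epsilon_{l'})^{m_l}\le\exp(C_1t^22^{l-l'}).$$

Conditional expectation contracts $L^2$, and $e^{\beta x}-1\le\beta e^x$ for $0\le\beta\le1$. Therefore

$$\mathbb E(\bar r-1)^2\le K^{-2}\sum_{l,l'}2^{-|l-l'|}e^{C_1t^2}\le3K^{-1/2}.$$

By the ergodic theorem for $T^b$, $A_m$ converges a.s. to a variable $A_\infty$ with mean $\mathbb E_\lambda F$. By the $L^2$ maximal ergodic inequality, $G_K=\sup_{l>K}|A_{m_l}-A_\infty|$ tends to zero in $L^2$. Consequently,

$$\Big|\frac1K\sum_l\mathbb E[r_lA_{m_l}]-\mathbb E_\lambda F\Big|\le\|\bar r\|_2\|G_K\|_2+\|\bar r-1\|_2\|A_\infty\|_2\longrightarrow0 .$$

With (18), this proves $\mathbb E_\lambda F\le\mathbb E_{\tilde\lambda}F$. Exchanging the joinings gives equality.

Finally take $b=2l+1$, and let only the central component of $v$ be nonzero. Since this component is arbitrary, $\mathbb E[\nabla\rho(X_0,Y_0)\mid Y_{-l}^l]$ is the same under both joinings. Let $l\to\infty$. ∎

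*Proof of Theorem 2(ii).* Given $Y$, draw $X_0^{n-1}$ from the fitted posterior. Then (7) holds, and $n^{-1}\sum_k\mathbb E|\nabla\rho(X_k,Y_k)|^2$ is bounded by (2). By the Cauchy–Schwarz inequality, it suffices to treat bounded continuous $\varphi$. The average $M_n$ in the statement is then bounded in $L^2$.

Put $M=\mathbb E\langle S^\star,\varphi\rangle$. Suppose that, for some $\eta>0$, the events $E_n=\{M_n>M+\eta\}$ have probabilities bounded away from zero along a subsequence. By Lemma 5, the averaged laws conditioned on $E_n$ converge, along a further subsequence, to an optimal joining $\lambda$. Uniform integrability and part (i) give

$$\mathbb E[M_n\mid E_n]\longrightarrow-\mathbb E_\lambda\langle\nabla\rho(X_0,Y_0),\varphi(Y)\rangle=M,$$

which is a contradiction. Lower deviations are excluded in the same way. Thus $M_n\to M$ in probability, and hence in $L^1$. ∎

## 6. Proof of Theorem 3

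The data will contain two signals, labelled $+$ and $-$, and a hidden state can describe only one of them. Distant sites share parts of both signals. It is therefore advantageous for them to make the same choice.

### 6.1. Construction of the observations

Let

$$h_l=\big\lceil2^{l/2}\sqrt{\ln(l+3)}\big\rceil ,$$

so that $h_l\le h_{l+1}\le2h_l$. A $0$-block consists of $h_0$ consecutive sites, called its *hub*. An $(l+1)$-block consists of two consecutive $l$-blocks, its children, followed by a new hub of $h_{l+1}$ sites. The length $N_l$ of an $l$-block is of order $2^l$.

This is a rank-one cutting and stacking construction with finite total measure [7]. It defines a stationary ergodic arrangement of nested blocks on $\mathbb Z$, which we call the *layout*. The $l$-blocks cover a proportion $1-O(h_l2^{-l})$ of the sites.

We put edges on the layout as follows.

- Each hub of level $l$ carries a fixed multigraph in which every set $\Gamma$ of at most $h_l/2$ sites has at least $5|\Gamma|$ edges to the rest of the hub. Expander graphs with repeated edges provide such multigraphs, with degrees bounded by a constant $\Delta-4$.
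- Each hub of level $l+1$ is joined to the hub of each child by $h_{l+1}$ edges, in a fixed pattern. These meet every parent site once and every child site once or twice.

All degrees are at most $\Delta$. Give each site $\Delta$ *ports*, and assign each incident edge to its own port by a fixed rule.

Let $M$ be a large integer, to be chosen below. For every edge and each type $\pm$, draw an independent uniform vector in $\{-1,1\}^M$ and place it at both ports of the edge. Unused ports receive independent vectors of their own. Let

$$Z_k=(Z_k^+,Z_k^-)\in\mathbb R^{\Delta M}\times\mathbb R^{\Delta M}$$

list the vectors at site $k$, and put $Y_k=Z_k+\xi_k$.

Given the layout, a fixed finite window of $Z$ is independent of all but boundedly many of its translates. Hence $Z$ is ergodic, and (A2) holds. Define

$$\mathsf X=\big(\{-1,1\}^{\Delta M}\times\{0\}\big)\cup\big(\{0\}\times\{-1,1\}^{\Delta M}\big).$$

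The two parts consist of the states of *type* $+$ and of type $-$. Exchanging the types preserves both the model and $P$.

**The bound on $I_n$.** Let $B=\{0,\dots,n-1\}$. Let $\mathcal G_B$ be the graph induced on $B$, with its port labels, and let $e_B$ be the number of edges leaving $B$. Writing $\mathrm H$ for Shannon entropy and conditioning on the layout, we get

$$I_n\le I(Z_B;Z_{B^c})\le \mathrm H(\mathcal G_B)+(2M\ln2)\,\mathbb Ee_B .$$

Let $\mathsf L$ be the least level of a block containing $B$. Then $\mathbb P(\mathsf L>l)\le Cn2^{-l/3}$, so $\mathbb E\mathsf L=O(\ln n)$. The graph $\mathcal G_B$ is determined by $\mathsf L$ and the position of $B$ in that block. Thus $\mathrm H(\mathcal G_B)=O(\ln n)$.

The edges introduced at level $l$ have density $O(h_l2^{-l})$ and length $O(2^l)$. Therefore

$$\mathbb Ee_B\le C\sum_lh_l2^{-l}\min(n,2^l)=O(\sqrt{n\ln\ln n}).$$

### 6.2. Order in a finite block

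Given the layout, the observations in each $K$-block have the same law $P_K$. In this subsection $Y$ has law $P_K$, and ports of edges leaving the block are treated as unused.

Choose a prior $\nu_K$ that maximizes $\mathbb E\ln p_\nu(Y)$, and denote the maximum by $\Lambda_K$. By concavity we may take $\nu_K$ invariant under exchange of the types. Differentiation at the maximizer gives

$$\mathbb E[p_\nu(Y)/p_{\nu_K}(Y)]\le1\quad\text{for every prior }\nu.\tag{19}$$

Draw $X$ from the posterior of $\nu_K$. Call an edge *cut* if the states at its ends have different types. For a set $\Gamma$ of sites, let $\partial\Gamma$ be the set of edges joining $\Gamma$ to the rest of the block. Let $G(\Gamma)$ be the number of cut edges in $\partial\Gamma$ minus the number of uncut ones.

**Lemma 7.** *There is $c>0$, independent of $M$ and $K$, such that for every deterministic $\Gamma$ with $b=|\partial\Gamma|\ge1$ and every $u>0$,*

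$$\mathbb P(G(\Gamma)\ge u)\le5\cdot4^be^{-cMu^2/b}+2e^{-cMu^2/|\Gamma|}.$$

*Proof.* We may assume that $u\le b$. We use the following consequence of Gaussian concentration and the bounded differences inequality for the underlying signs. If a function $f$ of $m$ scalar coordinates of $Y$ has partial derivatives bounded by $2$, then

$$\mathbb P(f-\mathbb Ef\ge t)\le2e^{-ct^2/m}.\tag{20}$$

Divide all likelihoods by $e^{-|y|^2/2}$. The emission weight becomes $\exp(\langle x,y\rangle-|x|^2/2)$, which factorizes over ports. Write $q$ for the resulting likelihood of $\nu_K$. The partial derivatives of $\ln q$ are bounded by $1$.

Let $\omega$ be an assignment of types to the endpoints of $\partial\Gamma$, of positive prior probability, for which $G(\Gamma)\ge u$. There are at most $4^b$ such assignments. Define three functions:

- $q_\omega$ is the contribution to $q$ of the paths that agree with $\omega$;
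- $q_\omega^\circ$ is the same sum with the factors at the ports of $\partial\Gamma$ omitted;
- $w_\omega$ is the true density, relative to the standard Gaussian law, of the coordinates at those ports whose types are prescribed by $\omega$.

The observations at the ports of $\partial\Gamma$ are independent of all the others. Each omitted factor has standard Gaussian mean one. Thus

$$\mathbb E\big[q_\omega/(q_\omega^\circ w_\omega)\big]=1.\tag{21}$$

Let $\bar\omega$ be obtained from $\omega$ by reversing the types in $\Gamma$. Let $y^\Gamma$ be obtained from $y$ by exchanging the two types of coordinates at all ports of $\Gamma$ other than those of $\partial\Gamma$. This involution preserves $P_K$.

Form a new prior as follows. Condition $\nu_K$ on $\omega$, exchange the types in $\Gamma$, and redraw the nonzero entries at the ports of $\partial\Gamma$ from their true joint law. Its likelihood is $q_\omega^\circ(y^\Gamma)w_{\bar\omega}(y)/\nu_K(\omega)$. Applying (19) and then the involution gives

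$$\mathbb E\big[q_\omega^\circ(Y)w_{\bar\omega}(Y)/q(Y^\Gamma)\big]\le1.\tag{22}$$

The posterior probability of $\omega$ factorizes as

$$\frac{q_\omega}{q}=\frac{q_\omega}{q_\omega^\circ w_\omega}\cdot\frac{q_\omega^\circ w_{\bar\omega}}{q(Y^\Gamma)}\cdot\frac{w_\omega}{w_{\bar\omega}}\cdot\frac{q(Y^\Gamma)}{q(Y)}.\tag{23}$$

Let $\beta>0$ be the mutual information between two independently noised copies of one uniform sign, and put $t=M\beta u/8$. We bound the four factors.

- By (21) and (22), each of the first two exceeds $e^t$ with probability at most $e^{-t}$.
- An uncut edge contributes $M\beta$ more to $\mathbb E\ln w_\omega$ than a cut edge. Hence $\mathbb E\ln(w_\omega/w_{\bar\omega})\le-8t$. By (20), the third factor exceeds $e^{-4t}$ with probability at most $2e^{-cMu^2/b}$.
- The logarithm of the fourth factor has mean zero given the coordinates that are not exchanged. By (20), it exceeds $t$ with probability at most $2e^{-cMu^2/|\Gamma|}$. This event does not depend on $\omega$.

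Outside these events, (23) is at most $e^{-t}$. Sum over $\omega$ and use $u^2/b\le u$. ∎

Set $\eta=10^{-3}$. Give each hub its majority type, breaking ties arbitrarily. Call a hub *aligned* if fewer than a proportion $\eta$ of its sites have the other type.

Suppose that a hub of level $l$ is not aligned, and let $\Gamma$ be its minority set. At least $5|\Gamma|$ edges of $\partial\Gamma$ lie in the hub, and these are cut. At most $4|\Gamma|$ leave the hub. Thus $G(\Gamma)\ge\eta h_l$. By Lemma 7 and a union bound over the subsets of the hub, this has probability at most

$$2^{h_l}\,(5\cdot4^{\Delta h_l}+2)\,e^{-cM\eta^2h_l/\Delta}.\tag{24}$$

Next suppose that a hub of level $l$ and its parent are aligned, with opposite majority types. Take $\Gamma$ to be the whole $l$-block. At most $3\eta h_{l+1}$ of its $h_{l+1}$ boundary edges are uncut, so $G(\Gamma)\ge h_{l+1}/2$. This has probability at most

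$$5\cdot4^{h_{l+1}}e^{-cMh_{l+1}/4}+2e^{-cMh_{l+1}^2/(4N_l)}.\tag{25}$$

Since $h_{l+1}^2/N_l\ge c\ln(l+3)$, we can fix $M$ so large that the sum over $l$ of (24) and (25) is less than $\eta$. Following the ancestors of each hub, we see that the expected proportion of sites that disagree with the top hub is at most $2\eta$.

Let $\mathsf A^\pm$ be the set of paths in which at most a proportion $1/50$ of the sites have type $\mp$. Markov's inequality gives $\mathbb P(X\in\mathsf A^+\cup\mathsf A^-)\ge9/10$. By symmetry, $\mathbb P(X\in\mathsf A^+)\ge9/20$. Hence the posterior probability of $\mathsf A^+$ is at least $1/4$ with probability at least $1/5$.

The logarithm of this posterior probability has partial derivatives bounded by $2$. By (20), its mean is at least $-C\sqrt{N_K}$. The prior $\nu_K^+=\nu_K(\cdot\mid\mathsf A^+)$ therefore satisfies

$$\mathbb E\ln p_{\nu_K^+}(Y)\ge\Lambda_K-C\sqrt{N_K}.\tag{26}$$

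### 6.3. Two asymptotically optimal fits

Return to the stationary process. Let $\mathcal V$ be the collection of $K$-blocks contained in $\{0,\dots,n-1\}$. No edge joins two distinct $K$-blocks. Given $\mathcal V$, the observations in these blocks are therefore independent, each with law $P_K$. By (19) and $g\le1$, every prior $\nu$ satisfies

$$\mathbb E\Big[p_\nu(Y_0^{n-1})\Big/\prod_{B\in\mathcal V}p_{\nu_K}(Y_B)\Big]\le1 .$$

Jensen's inequality gives $L_n\le\Lambda_K\,\mathbb E|\mathcal V|$.

Define a prior $\nu^+$ by drawing an independent copy of $\mathcal V$, placing independent samples from $\nu_K^+$ on its blocks, and using a fixed state of type $+$ elsewhere. In its likelihood, retain only the term in which the copy equals $\mathcal V$. By (26),

$$\mathbb E\ln p_{\nu^+}\ge(\Lambda_K-C\sqrt{N_K})\,\mathbb E|\mathcal V|-\mathrm H(\mathcal V)-C\,(n-N_K\mathbb E|\mathcal V|).$$

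A site begins a $K$-block with probability at most $1/N_K$, so $\mathrm H(\mathcal V)\le Cn(\ln N_K)/N_K$. It follows that

$$\lim_{K\to\infty}\liminf_{n\to\infty}n^{-1}\mathbb E\ln p_{\nu^+}(Y_0^{n-1})=\ell^\star .$$

In every path charged by $\nu^+$, at most a proportion $1/50$ of the sites have type $-$. Independent repetitions of such a prior form a finite-state HMM. Letting $K$ and the length of the repeated block increase sufficiently slowly, we obtain a deterministic asymptotically optimal fit $\theta_n^+\in\Theta_{s_n}$. By Lemma 5, each limit point $\lambda$ of its averaged posterior laws is an optimal joining, and

$$\lambda(X_0\text{ has type }-)\le1/50 .$$

The uniform prior on the states of type $+$ reproduces the true law of $Y_0^+$. Comparing this law with the standard Gaussian gives $\ell^\star\ge L_1\ge-\mathbb E|Y_0|^2/2$. Since $\mathbb E_\lambda\rho\le-\ell^\star$ and $|X_0|^2=\Delta M$, we obtain

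$$\mathbb E_\lambda\langle X_0,Y_0\rangle\ge\Delta M/2 .$$

On the other hand, the Cauchy–Schwarz inequality gives

$$\mathbb E_\lambda\langle X_0^-,Y_0^-\rangle\le(\Delta M/50)^{1/2}(2\Delta M)^{1/2}=\Delta M/5 .$$

With $\varphi(y^+,y^-)=(y^+,-y^-)$, we conclude that

$$\mathbb E_\lambda\langle X_0,\varphi(Y_0)\rangle\ge\Delta M/10 .$$

Exchanging the types produces a fit $\theta_n^-$ whose limit points are optimal joinings with $\mathbb E\langle X_0,\varphi(Y_0)\rangle\le-\Delta M/10$. This proves Theorem 3. ∎
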